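# A Sharp Stability Threshold for Tail-Mass Corrections of GAE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Policy Optimization (PPO) uses Generalized Advantage Estimation (GAE) twice, in the policy update and in the regression targets of the critic. Döring et al. observed that truncated GAE piles its geometric tail onto the Monte Carlo estimator, and they removed most of this mass by renormalization. We determine how far such a correction can go. Without discounting and for $\lambda\ge 1/2$, exactly half of the mass can be removed. Every weighting that removes more lets an on-policy linear critic diverge, while an explicit weighting that removes half is always stable. With discounting we find the threshold up to a constant factor. Their finite-time GAE is unstable at the discount factor, horizon and tuned values of $\lambda$ of their Lunar Lander study. It can keep PPO away from stationary points forever, even when the critic can represent every value function. Finally, we give a stable correction whose variance in their toy model never exceeds that of finite-time GAE.

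## 1 Introduction

Actor-critic methods such as PPO [2] improve a policy with the help of a learned value function $V$, the critic. The two are linked by GAE [3], which mixes $k$-step advantage estimators with weights $(1-\lambda)\lambda^k$. When $n$ steps of an episode remain, only $n$ such estimators exist. Standard implementations give the whole remaining weight $\lambda^{n-1}$ to the last one, the Monte Carlo estimator. Döring et al. [1] named this effect *tail-mass collapse*. They proposed *finite-time GAE*, with weights
$$\frac{(1-\lambda)\lambda^k}{1-\lambda^n},\qquad k=0,\dots,n-1. \tag{1}$$
Summed over a long episode, the Monte Carlo weights of truncated GAE amount to $\ell:=1/(1-\lambda)$. Those of (1) amount to at most $1+\ln\ell$.

At a fixed horizon, the new estimator is unbiased under an exact critic and has lower variance in a toy model. The same paper proves convergence of PPO under a hypothesis on the accuracy of the critic. Its implementation trains that critic on the targets $V(S_t)+\hat{\mathbb A}_t$ [1, Appendix E.6]. A change of weights therefore also changes the dynamics that must deliver the hypothesis. This leads to our question:

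*How much of the collapsed mass can be removed before on-policy critic training loses its convergence guarantee?*

*Main contributions:*

- We prove a lower bound on the Monte Carlo mass of every stable weighting (Theorem 5.1). For $\gamma=1$, the least mass compatible with geometric weights far from the episode end is exactly $\max\{1,\ell/2\}$ (Theorem 5.2). Theorem 5.3 treats discounting.
- Finite-time GAE is unstable for all $\gamma\ge0.999$, $\lambda\ge0.94$ and $T\ge200$ (Theorem 6.1). Below the threshold $\ell/2$, divergence occurs for all smooth features whose norm grows enough along a long episode (Theorem 6.2).
- The critic hypothesis in the convergence theorem of [1] cannot be replaced by realizability and training on finite-time GAE targets (Theorem 6.3).
- We introduce half-tail GAE, which is stable and achieves at least the variance reduction of finite-time GAE in the toy model (Theorem 7.2).

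## 2 GAE and Critic Basics

Consider a finite MDP with a deterministic horizon $T$, and let $\gamma\in(0,1]$ and $\lambda\in(0,1)$. Time is part of the state, and $V(S_T)=0$. With TD errors $\delta_t=R_t+\gamma V(S_{t+1})-V(S_t)$, put
$$\hat{\mathbb A}^{(k)}_t=\sum_{l=0}^k\gamma^l\delta_{t+l}=\sum_{l=0}^k\gamma^lR_{t+l}+\gamma^{k+1}V(S_{t+k+1})-V(S_t).$$
We write $n=T-t$ for the number of remaining steps.

**Definition 2.1 (Weightings).** A *weighting* is a family of probability vectors $(p_{n,k})_{0\le k<n}$, $n\ge1$. Its estimator is $\hat{\mathbb A}_t=\sum_kp_{n,k}\hat{\mathbb A}_t^{(k)}$. We set
$$m_n=p_{n,n-1},\qquad \ell_n=\sum_{k<n}(k+1)p_{n,k},\qquad M_T=\sum_{n=1}^Tm_n .$$
We call $\ell_n$ the *lookahead* and $M=\lim_TM_T$ the *Monte Carlo mass*. The weighting is

- *asymptotically geometric* if $p_{n,k}\to(1-\lambda)\lambda^k$ as $n\to\infty$, for every $k$;
- a *redistribution* if $p_{n,k}\ge(1-\lambda)\lambda^k$ for all $k\le n-2$.

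A redistribution moves only the tail mass $\lambda^{n-1}$, so it is asymptotically geometric. Truncated GAE and (1) are redistributions. Every weighting has $M\ge m_1=1$.

Weights normalized as in (1) have the form $p_{n,k}=a_k/s_n$, with $a_0=1$ and $s_n=\sum_{k<n}a_k$. Then $m_n=1-s_{n-1}/s_n\le\ln(s_n/s_{n-1})$ for $n\ge2$, and hence
$$M_T\le1+\ln s_T. \tag{2}$$
For finite-time GAE this gives $M\le1+\ln\ell$.

A linear critic has the form $V_w(s)=\phi(s)^\top w$ with $w\in\mathbb R^d$. In one *critic cycle*, the targets $G_t=V_w(S_t)+\hat{\mathbb A}_t$ are computed from the current $w$ and frozen. They define the loss and its Hessian,
$$\mathcal L(w')=\frac12\,\mathbb E\sum_{t<T}\big(V_{w'}(S_t)-G_t\big)^2,\qquad \Sigma=\mathbb E\sum_{t<T}\phi(S_t)\phi(S_t)^\top .$$
The critic then either minimizes $\mathcal L$ exactly or takes a fixed number of gradient steps of size $0<\alpha\le1/\|\Sigma\|$, starting from $w$.

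**Remark 2.2.** The termination-time variant in [1] normalizes by the realized episode length. It coincides with (1) when that length is deterministic, so our negative results apply to both variants.

## 3 Related Work

On-policy linear TD($\lambda$) with constant $\lambda$ is stable by classical results of Sutton [4], Dayan [5], and Tsitsiklis and Van Roy [6]. Our Proposition 4.1 is the positive definiteness criterion of this literature, written for frozen targets. Lemma A.1 is a Schur test, close to the diagonal dominance argument in [4]. Features that grow along a trajectory are a familiar source of off-policy divergence [7].

The closest earlier result is a two-state example of Yu, reported in [8]. There, on-policy TD diverges when $\lambda$ is $0$ in one state and $1$ in the other. Finite-time GAE can be written with a time-dependent $\lambda$, so the example warns that stability is not automatic. It does not decide whether (1) is stable or how large a correction can be tolerated. Emphatic TD [9] handles variable $\lambda$ by reweighting the loss; see Remark 5.4.

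Normalization over the remaining episode length was used earlier in the $\gamma$-return of Konidaris, Niekum and Thomas [10]. Daley, Machado and White [11] study general mixtures of $k$-step returns in the tabular case, where all convex mixtures are contractions. Su et al. [12] prove upper bounds for PPO with a learned critic. Some implementations use different GAE parameters for actor and critic [13], and our bounds then concern the weights used for the critic. We know of no earlier lower bound on the Monte Carlo mass of a stable weighting.

We work in the setting in which truncated GAE is known to be safe.

**Assumption 3.1.**

- Rewards are bounded and the horizon is deterministic.
- Episodes are drawn from the fixed policy $\pi$ that is being evaluated.
- The critic is linear and $\Sigma$ is positive definite.

The policy changes only in Theorem 6.3.

## 4 Rethinking the Critic Step

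Index an episode by its remaining length. The target at position $n$ contains the value at position $j$ with coefficient
$$W_{n,j}=\gamma^{n-j}p_{n,n-j-1}\quad(1\le j<n),\qquad W_{n,j}=0\quad(j\ge n).$$
Regard $W$ as a $T\times T$ matrix and define
$$\omega_T=\max_{v\in\mathbb R^T,\ |v|=1}\langle v,Wv\rangle .$$
This number is nondecreasing in $T$. Since $W$ has nonnegative entries, the maximum is attained at a nonnegative vector.

**Proposition 4.1 (Stability criterion).**

1. If $\omega_T<1$, the critic iterates converge geometrically in every problem satisfying Assumption 3.1. If $V^\pi=V_{w_*}$, the limit is $w_*$.
2. On a deterministic chain with zero rewards and the single feature $\phi(S_t)=v_{T-t}$, $v\neq0$, each cycle multiplies $w$ by $1+P\langle v,(W-I)v\rangle$, for a constant $P>0$.

The proof is in Appendix A. In part 2 the correct parameter is $0$. So for a suitable feature the error never decreases if $\omega_T\ge1$, and it grows geometrically if $\omega_T>1$. We call a weighting *stable* if $\omega_T<1$ for every $T$.

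**Remark 4.2.** The chain has no sampling noise, and reshuffled minibatches do not remove the divergence. Over complete epochs in any order, the multiplier is a polynomial of the form $1+c\alpha\langle v,(W-I)v\rangle+O(\alpha^2)$ with $c>0$. There are finitely many orders, so divergence persists for all small $\alpha$.

## 5 The Stability Threshold

Our first bound needs no assumption on the shape of the weights.

**Theorem 5.1 (Mass versus lookahead).** For any weighting, put
$$\bar\ell_T=\frac{2}{T(T+1)}\sum_{n=1}^T\gamma^{2n-2}(T+1-n)\,\ell_n .$$
If $M_T<\bar\ell_T/2$, then $\omega_T>1$. The critic then diverges on the chain with feature $\phi(S_t)=\gamma^{T-t}(t+1)$.

For $\gamma=1$, the number $\bar\ell_T$ is an average of the lookaheads, and the feature just counts elapsed steps. The factor $1/2$ is optimal.

**Theorem 5.2 (Exactly half).** Let $\gamma=1$. The minimum of $M$ over all stable, asymptotically geometric weightings is
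$$\max\{1,\ell/2\}.$$
It is attained by a redistribution.

*Sketch of proof.* The lower bound is the limit of Theorem 5.1. For the construction, it suffices that each row sum of $W$ and the corresponding column sum add up to at most $2$. A position that keeps Monte Carlo weight $m_j$ has row sum $1-m_j$. It can therefore receive $m_j$ units of extra weight from earlier times. We keep the half of the tail mass nearest to the episode end and move the other half onto those positions. Appendix B has the full proof. ∎

Discounting weakens bootstrapping and lowers the threshold. The relevant parameter is
$$\rho=\frac{\gamma^2(1-\lambda)}{1-\gamma^2\lambda}\in(0,1].$$

**Theorem 5.3 (Discounted threshold).** Let $M_*$ be the infimum of $M$ over stable redistributions. For all $\gamma\in(0,1]$ and $\lambda\in(0,1)$,
$$\max\Big\{1,\ \frac{\ell\rho^2}{2\,(1+6\sqrt{1-\rho})}\Big\}\le M_*\le1+\frac{\ell\rho^2}{2}.$$

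The two sides differ by a factor of at most $8$. Both are asymptotic to $\ell/2$ when $\lambda\to1$ and $1-\gamma=o(1-\lambda)$. The proof is in Appendix B.

**Remark 5.4.** Suppose the loss at position $n$ is multiplied by $\mu_n>0$. The identity (5) behind Theorem 5.1 holds row by row, so the divergence statement remains true with $\mu_n\ell_n$ and $\mu_nm_n$ in place of $\ell_n$ and $m_n$. For $\gamma=1$ and $\mu_n\to1$, an asymptotically geometric weighting thus needs $\sum_n\mu_nm_n\ge\ell/2$. A reweighted loss can stabilize the critic only by restoring the missing mass.

## 6 Stability Analysis: Divergence of Finite-Time GAE

For $\gamma=1$, Theorem 5.2 and (2) show that finite-time GAE is unstable once $1+\ln\ell<\ell/2$. This includes all $\lambda\ge5/6$. The Lunar Lander study in [1] uses $\gamma=0.999$, $T=1000$ and tuned values of $\lambda$ between $0.947$ and $0.9999$. The next result covers these parameters. All theorems of this section are proved in Appendix C.

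**Theorem 6.1.** Let $\gamma\in[0.999,1]$, $\lambda\in[0.94,1)$ and $T\ge200$. Then finite-time GAE has $\omega_T>1$. The critic diverges from every $w\ne0$ on the chain with feature $\phi(S_t)=0.99^{\,T-t}$.

The growth can be fast. As $\gamma,\lambda\to1$, the entries become $W_{n,j}=1/n$ for $j<n$. This is the averaging operator of Hardy's inequality [14] without its diagonal. For $v_n=n^{-1/2}$, the estimate $\sum_{j<n}j^{-1/2}\ge2\sqrt n-2$ gives $\langle v,Wv\rangle\ge2|v|^2-6$. Since $|v|^2\to\infty$ with $T$, exact regression can nearly double the error in each cycle.

Other normalized returns are affected too. The undiscounted $\gamma$-return of [10] has $a_k=1/(k+1)$. Thus $\ell_n=n/s_n$ and $\bar\ell_T\ge(T+2)/(3s_T)$. From $s_{100}<5.2$ and (2) we get $2M_{100}<5.3<6.5<\bar\ell_{100}$. This return is therefore unstable at every horizon $T\ge100$.

Divergence does not require specially chosen features. Let $f$ be drawn from finitely many $C^1$ curves $[0,1]\to\mathbb R^d$, with $\bar\Sigma=\mathbb E\int_0^1ff^\top dx$ positive definite. At horizon $T$, let $\phi(S_t)=f(t/T)$ for $t<T$, and let $\gamma=e^{-\beta/T}$ with $\beta\ge0$. Rewards are arbitrary. Put $\|x\|^2=x^\top x$ if the critic takes one gradient step per cycle, and $\|x\|^2=x^\top\bar\Sigma^{-1}x$ if it minimizes exactly.

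**Theorem 6.2 (Growing features diverge).** Suppose a redistribution satisfies
$$(\ell-2M)\,\mathbb E\|f(1)\|^2>\ell\Big(\mathbb E\|f(0)\|^2+2\beta\,\mathbb E\int_0^1\|f(x)\|^2dx\Big). \tag{3}$$
Then for all large $T$, the critic diverges geometrically from every initial parameter outside a proper affine subspace.

For finite-time GAE with $\gamma=1$ and $\lambda=0.98$, we have $\ell=50$ and $M<5$. An increase of 25% in the mean squared feature norm from start to end is then enough, in any dimension.

We now let the policy learn as well. Algorithm 1 of [1] collects a buffer of rollouts under $\pi_{\theta_{\rm old}}$ in each cycle. It then makes $U$ updates on reshuffled minibatches $\mathcal B$,
$$\theta\leftarrow\theta+\frac{\eta}{|\mathcal B|}\sum_{(s,a,t,\hat{\mathbb A})\in\mathcal B}T\gamma^t\,r\,\mathbf 1_{|r-1|\le\epsilon}\,\nabla\log\pi_\theta(a;s)\,\hat{\mathbb A},\qquad r=\frac{\pi_\theta(a;s)}{\pi_{\theta_{\rm old}}(a;s)}. \tag{4}$$
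Let $J(\theta)$ be the expected return. Theorem 6.2 of [1] assumes bounded rewards, a Lipschitz score bounded by $\Pi_*$, and advantage estimates bounded by $A_*$ with bias at most $\bar\delta$. It bounds the smallest value of $\mathbb E|\nabla J|^2$ over the epoch starts. The bound tends to $12T^2\Pi_*^2\bar\delta^2$ if the number of cycles and the buffer size tend to infinity and then $\eta U\to0$.

One might hope to remove this last term when the critic class contains the true value functions. To test this, we run one critic cycle on each buffer, with $\mathbb E$ replaced by the average over its rollouts. The estimates passed to (4) are truncated to $[-A_*,A_*]$ to meet the boundedness hypothesis.

**Theorem 6.3 (PPO stays non-stationary).** Consider a redistribution with $\omega_{T-1}>1$. There are an MDP with horizon $T$ and rewards in $[-1,1]$, a policy class with bounded and Lipschitz score, and a two-dimensional linear critic class containing every $V^{\pi_\theta}$, with the following property.

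Fix $\epsilon,A_*,e>0$ and the critic rule. There are $h_0>0$ and an initial critic with maximal error at most $e$ such that, whenever $\eta U\le h_0$, every iterate of PPO started at $\theta=0$ satisfies
$$|\nabla J(\theta)|\ge1/15 .$$
This holds for all buffer sizes, minibatch sizes, rollouts and permutations.

This is consistent with the theorem of [1], since the training keeps $\bar\delta$ from becoming small.

## 7 Half-Tail GAE

Theorem 5.2 suggests moving about half of the tail mass. A convenient choice is to move it to the one-step estimator.

**Definition 7.1 (Half-tail GAE).** Set $X_T=Y_T=0$. For $t=T-1,\dots,0$, compute
$$X_t=\delta_t+\gamma\lambda X_{t+1},\qquad Y_t=\delta_t+\gamma Y_{t+1},\qquad \hat{\mathbb A}^{\rm half}_t=X_t-\frac{\lambda^{T-t-1}}{1+\lambda}\,(Y_t-\delta_t).$$

Here $X_t$ is truncated GAE and $Y_t$ is the Monte Carlo estimator, so one backward pass suffices.

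**Theorem 7.2.** Let $\gamma\in(0,1]$ and $\lambda\in(0,1)$.

1. Half-tail GAE is a stable redistribution with $M=1/(1-\lambda^2)<(\ell+1)/2$.
2. If the TD errors are iid and centered with finite variance, as in [1, Appendix E.9], then at every $t$ its variance is at most that of finite-time GAE.

The proof is in Appendix D. Like every weighting at a deterministic horizon, half-tail GAE is unbiased under an exact critic.

## 8 Conclusion and Future Work

The collapsed tail mass of GAE protects the critic from its own bootstrapping. Without discounting, half of it is necessary and sufficient when $\lambda\ge1/2$. Renormalization keeps only a logarithmic amount, and the resulting instability can prevent convergence of PPO. Half-tail GAE obtains the toy-model variance reduction without this risk.

Our negative results are worst-case statements about linear critics. They do not contradict the gains that [1] reports with neural critics. Our positive results concern expected updates at a deterministic horizon, and we have not run experiments. Natural next steps are (i) the exact constant in Theorem 5.3, (ii) the full stability region of finite-time GAE, including the common choice $\gamma=0.99$, and (iii) an empirical study of half-tail GAE.

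## A Notation and preliminary results

Put $\kappa_{n,l}=\sum_{k\ge l}p_{n,k}$. Exchanging sums gives
$$\hat{\mathbb A}_t=\sum_{l<n}\kappa_{n,l}\gamma^l\delta_{t+l},\qquad \kappa_{n,0}=1,\qquad\kappa_{n,n-1}=m_n .$$
For a redistribution, $0\le\kappa_{n,l}\le\lambda^l$, and $\kappa_{n,l}\to\lambda^l$ as $n\to\infty$.

**Proof of Proposition 4.1.** Let $\Phi$ be the random matrix whose $n$th row is $\phi(S_{T-n})^\top$. The vector of advantage estimates is $\xi-(I-W)\Phi w$, where $\xi$ depends only on the rewards. With $h=\mathbb E[\Phi^\top\xi]$ and $H=\mathbb E[\Phi^\top(I-W)\Phi]$, we get
$$\nabla\mathcal L(w')=\Sigma(w'-w)-(h-Hw).$$
A cycle is therefore the map
$$w\mapsto w+P(h-Hw).$$
Here $P=\Sigma^{-1}$ for exact minimization, and $P=\alpha\sum_{i<K}(I-\alpha\Sigma)^i$ for $K$ gradient steps. In both cases $0\prec P\preceq\Sigma^{-1}$. Part 2 is the special case $h=0$, $\Phi=v$.

For part 1, let $(I-PH)x=\zeta x$ with $x\in\mathbb C^d\setminus\{0\}$. Multiplying by $x^*P^{-1}$ yields
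$$\zeta\,x^*P^{-1}x=x^*(P^{-1}-\Sigma)x+\mathbb E\big[(\Phi x)^*W\Phi x\big].$$
Since $W$ is entrywise nonnegative, $|u^*Wu|\le\omega_T|u|^2$ also for complex $u$. Using $P^{-1}\succeq\Sigma$, we obtain
$$|\zeta|\,x^*P^{-1}x\le x^*P^{-1}x-(1-\omega_T)\,x^*\Sigma x .$$
Hence $|\zeta|<1$, and the iterates converge geometrically to the unique solution of $Hw=h$.

If $V_{w_*}=V^\pi$, then at $w_*$ the Bellman equation gives $\mathbb E[\delta_{t+l}\mid S_t]=0$. Thus $h-Hw_*=\mathbb E\sum_t\phi(S_t)\hat{\mathbb A}_t=0$. ∎

**Lemma A.1 (Column test).** A redistribution is stable if
$$C_j:=\sum_{n>j}\gamma^{2(n-j)}p_{n,n-j-1}\le1+m_j\qquad\text{for all }j\ge1 .$$

*Proof.* Use $2\gamma^{n-j}v_nv_j\le v_n^2+\gamma^{2(n-j)}v_j^2$ and $\sum_{j=1}^{n-1}p_{n,n-j-1}=1-m_n$. This gives
$$2\langle v,Wv\rangle\le\sum_{j=1}^Tv_j^2\Big(1-m_j+\sum_{n=j+1}^T\gamma^{2(n-j)}p_{n,n-j-1}\Big).$$
All terms of the infinite series $C_j$ are positive, so each bracket is strictly smaller than $2$. ∎

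## B Threshold proofs

**Proof of Theorem 5.1.** Let $v_n=\gamma^n(T+1-n)$. Then
$$(Wv)_n=\gamma^n\sum_{k=0}^{n-2}p_{n,k}\big((T+1-n)+(k+1)\big).$$
The omitted summand with $k=n-1$ would equal $(T+1)m_n$. Adding and subtracting it gives
$$(Wv-v)_n=\gamma^n\big(\ell_n-(T+1)m_n\big). \tag{5}$$
Multiply by $v_n$ and sum over $n$. In the negative terms, use $\gamma^{2n}(T+1-n)\le\gamma^2T$. The result is
$$\langle v,(W-I)v\rangle\ge\gamma^2T(T+1)\big(\bar\ell_T/2-M_T\big)>0 .$$
Proposition 4.1 gives the divergence. ∎

**Proof of Theorem 5.2.** *Lower bound.* Fatou's lemma gives $\liminf_n\ell_n\ge\sum_k(k+1)(1-\lambda)\lambda^k=\ell$. For $\gamma=1$, $\bar\ell_T$ is a convex combination of $\ell_1,\dots,\ell_T$ with coefficients at most $2/(T+1)$. So $\liminf_T\bar\ell_T\ge\ell$, and Theorem 5.1 forces $M\ge\ell/2$. Also $M\ge1$.

*Construction.* Let $M_0=\max\{1,\ell/2\}<\ell$ and $s_n=\sum_{k<n}\lambda^k$. The intervals $I_n=(s_{n-1},s_n]$ have length $\lambda^{n-1}$ and partition $(0,\ell)$. Writing $|\cdot|$ for length, define
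$$m_n=|I_n\cap(0,M_0]|,\qquad d_{n,j}=|I_n\cap(M_0+I_j)| .$$
Since $M_0\ge1\ge|I_n|$, we have $d_{n,j}=0$ for $j\ge n$. Moreover,
$$m_n+\sum_jd_{n,j}=\lambda^{n-1},\qquad \sum_nd_{n,j}=|I_j\cap(0,\ell-M_0)|\le m_j,$$
where the inequality uses $\ell-M_0\le M_0$. By the first identity,
$$p_{n,n-1}=m_n,\qquad p_{n,n-j-1}=(1-\lambda)\lambda^{n-j-1}+d_{n,j}\quad(1\le j<n)$$
defines a redistribution. Its mass is $M_0$. It has $C_j=1+\sum_nd_{n,j}\le1+m_j$, so it is stable by Lemma A.1. ∎

For discounting we use exponential test vectors. Let $0<y<1$, $z=\gamma y$, $v_n=z^n$ and $g_k=y^{-k-1}-1>0$. Then $(Wv)_n=z^n\sum_{k\le n-2}p_{n,k}y^{-k-1}$. Consequently,
$$v_n(Wv-v)_n=z^{2n}\Big(\sum_{k\le n-2}p_{n,k}g_k-m_n\Big)=z^{2n}\sum_{k\le n-1}p_{n,k}g_k-(\gamma z)^nm_n. \tag{6}$$
Exchanging sums and using $z^2/y=\gamma z$, we also have
$$\begin{aligned}\Gamma_\lambda&:=\sum_{n\ge1}z^{2n}\sum_{k<n}(1-\lambda)\lambda^kg_k=\frac{1-\lambda}{1-z^2}\Big(\frac{\gamma z}{1-\lambda\gamma z}-\frac{z^2}{1-\lambda z^2}\Big)\\&=\frac{(1-\lambda)\,z\,(\gamma-z)}{(1-z^2)(1-\lambda\gamma z)(1-\lambda z^2)}.\end{aligned} \tag{7}$$

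**Proof of Theorem 5.3.** *Lower bound.* We know that $M\ge1$. The case $\gamma=1$ follows from Theorem 5.2, so let $\gamma<1$. For a stable redistribution, the first form of (6) gives
$$\sum_{n\le T}z^{2n}\sum_{k\le n-2}(1-\lambda)\lambda^kg_k\le\sum_{n\le T}z^{2n}m_n\le z^2M .$$
The left side tends to $z^2\Gamma_\lambda$. Hence $M\ge\Gamma_\lambda$ for every $y\in(0,1)$.

Put $D=1-\gamma^2\lambda$ and $q=\sqrt{1-\rho}\in(0,1)$, so that $1-\gamma^2=q^2D$. Choose $u=q/3$ and $y=1-uD$. Then
$$z(\gamma-z)=\gamma^2yuD,\qquad 1-z^2\le D(q^2+2u),$$
$$1-\lambda\gamma z=D(y+u),\qquad 1-\lambda z^2\le D(1+2u).$$
Since $y+u\ge1$, we have $y/(y+u)\ge1-u$. Also $\gamma^2(1-\lambda)/D^2\ge\ell\rho^2$. Substituting into (7),
$$\Gamma_\lambda\ge\ell\rho^2\,\frac{u(1-u)}{(q^2+2u)(1+2u)}=\ell\rho^2\,\frac{3-q}{(2+3q)(3+2q)}\ge\frac{\ell\rho^2}{2(1+6q)} .$$
The last inequality is equivalent to $21q\ge18q^2$.

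*Upper bound.* Set $m_1=1$ and
$$m_n=\Big(\frac{\lambda^n}{1+\lambda}-\frac{1-\rho}2\Big)_+\qquad(n\ge2).$$
Add the remaining tail mass $\lambda^{n-1}-m_n\ge0$ to the weight at $k=0$. For every $j\ge1$ we have $m_j+m_{j+1}\ge\lambda^j-(1-\rho)$. Therefore
$$C_j=\rho+\gamma^2(\lambda^j-m_{j+1})\le\rho+\lambda^j-m_{j+1}\le1+m_j,$$
and Lemma A.1 gives stability.

To bound the mass, note that $m_n\le\frac12(\lambda^{n-1}-1+\rho)_+$ for $n\ge2$, and that $x-1+\rho\le\rho x$ for $x\le1$. Thus
$$M-1\le\frac12\int_0^\infty(\lambda^s-1+\rho)_+\,ds\le\frac\rho2\int_{\{s\ge0:\ \lambda^s\ge1-\rho\}}\lambda^s\,ds=\frac{\rho^2}{2\ln(1/\lambda)}\le\frac{\ell\rho^2}2 .\qquad∎$$

## C Divergence proofs

**Proof of Theorem 6.1.** Take $z=0.99$, $y=z/\gamma\in[0.99,1)$ and $\lambda_0=0.94$. The ratio of the weights (1) at $\lambda$ to those at $\lambda_0$ is nondecreasing in $k$, and $g_k$ is increasing. Hence
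$$\sum_{k<n}p_{n,k}g_k\ge\sum_{k<n}\frac{(1-\lambda_0)\lambda_0^k}{1-\lambda_0^n}\,g_k\ge\sum_{k<n}(1-\lambda_0)\lambda_0^kg_k .$$
The weight $m_n$ is the smallest of $n$ weights, so $m_n\le1/n$. Furthermore,
$$\sum_{k\ge0}(1-\lambda_0)\lambda_0^kg_k=\frac{1-y}{y-\lambda_0}\le\frac15 .$$
Summing the second form of (6) over $n\le T$ therefore gives
$$\langle v,(W-I)v\rangle\ge\Gamma_{\lambda_0}-\frac{z^{2T+2}}{5(1-z^2)}-\sum_{n\ge1}\frac{z^n}n .$$
For fixed $z$, expression (7) increases with $\gamma$. Evaluating it at $\gamma=0.999$,
$$\Gamma_{\lambda_0}\ge\frac{0.06\cdot0.99\cdot0.009}{0.0199\cdot0.0703306\cdot0.078706}>4.85 .$$
For $T\ge200$, the second term is at most $e^{-4}/0.0995<0.19$. The third equals $\ln100<4.61$. So $\langle v,(W-I)v\rangle>0.05$, and Proposition 4.1 applies. ∎

**Proof of Theorem 6.2.** Put $\Delta_t=T\big(f(\tfrac tT)-\gamma f(\tfrac{t+1}T)\big)$. Then $\Delta_t-(\beta f-f')(t/T)\to0$ uniformly in $t<T$.

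Insert these differences into the TD-error form of $\hat{\mathbb A}_t$. The critic vanishes at time $T$, whereas $\Delta_{T-1}$ uses $f(1)$. Correcting for this leaves a boundary term:
$$H=\mathbb E\Big[\frac1T\sum_{t<T}f(\tfrac tT)\sum_{l<T-t}\kappa_{T-t,l}\,\gamma^l\Delta_{t+l}^\top+\sum_{n=1}^T\gamma^nm_n\,f(1-\tfrac nT)f(1)^\top\Big].$$
Since $\kappa_{n,l}\le\lambda^l$, the inner sum over $l$ is uniformly bounded. For $t=\lfloor xT\rfloor$ with $x<1$, it converges to $\ell(\beta f-f')(x)^\top$. Also $m_n\le\lambda^{n-1}$. Dominated convergence gives
$$H\to H_\infty:=\ell\,\mathbb E\int_0^1f(\beta f-f')^\top dx+M\,\mathbb E\big[f(1)f(1)^\top\big].$$

Write $\|x\|^2=x^\top Qx$. The fundamental theorem of calculus yields
$$\operatorname{tr}(QH_\infty)=\ell\beta\,\mathbb E\int_0^1\|f\|^2dx+\frac\ell2\,\mathbb E\|f(0)\|^2+\Big(M-\frac\ell2\Big)\mathbb E\|f(1)\|^2,$$
which is negative by (3). For one gradient step we have $P=\alpha Q$, and for exact minimization $TP\to Q$. In both cases $\operatorname{tr}(PH)<0$ for large $T$.

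The matrix $I-PH$ then has trace greater than $d$, so it has an eigenvalue $\zeta$ with $|\zeta|>1$. Let $x^*$ be a corresponding left eigenvector. Each cycle multiplies
$$x^*w+\frac{x^*Ph}{\zeta-1}$$
by $\zeta$. The zeros of this function of $w$ lie in a proper affine subspace of $\mathbb R^d$. ∎

**Proof of Theorem 6.3.** *The example.* Let $v\in\mathbb R^{T-1}$ be a nonnegative unit vector with $\langle v,Wv\rangle=\omega:=\omega_{T-1}$. The actions are pairs $(i,j)\in\{-1,1\}^2$. In the initial state $s_0$, action $(i,j)$ pays $i$ and starts the chain $x^j_{T-1},\dots,x^j_1$. Later actions have no effect and later rewards are zero.

The policy is uniform on the chains, and
$$\pi_\theta((i,j);s_0)\propto\exp(i\sin\theta+j\cos\theta),\qquad\theta\in\mathbb R .$$
Then $J(\theta)=\tanh(\sin\theta)$. The score vanishes on the chains. At $s_0$ it equals
$$\psi_\theta(i,j)=\big(i-\tanh(\sin\theta)\big)\cos\theta-\big(j-\tanh(\cos\theta)\big)\sin\theta .$$
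It is bounded by $3$. Being smooth and periodic, it is Lipschitz.

The critic is $V(s_0)=b$ and $V(x^j_n)=jwv_n$. The choice $(b,w)=(J(\theta),0)$ gives $V^{\pi_\theta}$. We start from $(b_0,w_0)=(0,e)$, whose error is at most $e$.

*The critic.* Every rollout has feature Gram matrix $I$. Hence $P=\nu I$, with $\nu\in(0,1]$ determined by the critic rule. In cycle $c$, the target at $x_n^j$ is $jw_c(Wv)_n$. The target at $s_0$ is $i+jaw_c$, where $a=\sum_{n<T}W_{T,n}v_n>0$. For every buffer, therefore,
$$w_{c+1}=\big(1+\nu(\omega-1)\big)w_c ,$$
and $b_{c+1}$ is a convex combination of $b_c$ and targets at $s_0$. As $w_c$ increases, induction gives $|b_c|\le1+aw_{c-1}$ for $c\ge1$. The advantage estimate $\hat{\mathbb A}=i+jaw_c-b_c$ at $s_0$ thus satisfies
$$j\hat{\mathbb A}\ge a(w_c-w_{c-1})-2 .$$
The right side is positive from some cycle $c_0\ge1$ onward, where $c_0$ depends only on $a,\nu,\omega,e$. Truncation to $[-A_*,A_*]$ preserves the sign.

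*The actor.* Each update (4) moves $\theta$ by at most $\eta B$, where $B=3T(1+\epsilon)A_*$. Take $h_0=1/(10c_0B)$. Then $|\theta|\le0.1$ throughout the first $c_0$ cycles, and every update has size at most $0.1$.

For $\theta\in[1.3,1.4]$ and all four actions,
$$j\psi_\theta(i,j)\le2\cos\theta-(1-\cos\theta)\sin\theta\le0.54-0.73\cdot0.96<0 .$$
In the same way, $j\psi_\theta(i,j)>0$ for $\theta\in[-1.4,-1.3]$. From cycle $c_0$ onward, $\hat{\mathbb A}$ has the sign of $j$. So every nonzero summand of (4) points toward $0$ whenever $1.3\le|\theta|\le1.4$.

It follows by induction that $|\theta|\le1.4$ at all times. On this interval,
$$J'(\theta)\ge\cos(1.4)\,(1-\tanh^21)>0.07>1/15 .\qquad∎$$

## D Half-tail GAE

**Proof of Theorem 7.2.** *Part 1.* For $n\ge2$, the estimator moves weight $\lambda^{n-1}/(1+\lambda)$ from $k=n-1$ to $k=0$. It is thus a redistribution with $m_1=1$ and $m_n=\lambda^n/(1+\lambda)$ for $n\ge2$. Summing gives $M=1+\lambda^2/(1-\lambda^2)=1/(1-\lambda^2)$. Moreover,
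$$C_j=\rho+\frac{\gamma^2\lambda^j}{1+\lambda}\le1+m_j ,$$
so Lemma A.1 applies.

*Part 2.* Under the iid model, $\operatorname{Var}\hat{\mathbb A}_t=\operatorname{Var}(\delta_0)\sum_{l<n}\gamma^{2l}\kappa_{n,l}^2$. The terms with $l=0$ agree for the two estimators, so fix $n\ge2$. All sums below run over $1\le l\le n-1$. The coefficients of half-tail and finite-time GAE are, respectively,
$$\kappa_l=\lambda^l-\frac{\lambda^{n-1}}{1+\lambda}>0,\qquad \kappa_l'=\frac{\lambda^l-\lambda^n}{1-\lambda^n}=\lambda^l-\lambda^n\,\frac{1-\lambda^l}{1-\lambda^n}.$$
Hence $\kappa'_l-\kappa_l\ge\lambda^ne_l$, where
$$e_l=\frac1{1+\lambda}-\frac{1-\lambda^l}{1-\lambda^n}.$$

The geometric sum identity $\sum_l\lambda^{2l}=\frac{\lambda+\lambda^n}{1+\lambda}\sum_l\lambda^l$ shows that $\sum_l\lambda^le_l=0$. Both $e_l$ and
$$\gamma^{2l}\lambda^{-l}\kappa_l=\gamma^{2l}\Big(1-\frac{\lambda^{n-1-l}}{1+\lambda}\Big)$$
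decrease in $l$. Chebyshev's sum inequality with weights $\lambda^l$ therefore gives $\sum_l\gamma^{2l}\kappa_le_l\ge0$. We conclude that
$$\sum_l\gamma^{2l}\big(\kappa_l'^2-\kappa_l^2\big)\ge2\sum_l\gamma^{2l}\kappa_l(\kappa'_l-\kappa_l)\ge2\lambda^n\sum_l\gamma^{2l}\kappa_le_l\ge0 .\qquad∎$$
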